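\documentclass[10pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,a4wide,enumerate}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\M}{\mathbf{M}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\hb}{\mathbf{h}}
\newcommand{\jb}{\mathbf{j}}
\newcommand{\Tt}{\mathbb{T}^2}
\newcommand{\Sp}{\mathbb{S}^2}
\newcommand{\Rr}{\mathbb{R}}
\newcommand{\Cc}{\mathbb{C}}
\newcommand{\Sm}{\mathcal{S}}
\newcommand{\Co}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dbar}{\bar\partial}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[LLGEs: controllability across topological degrees]{Landau-Lifshitz-Gilbert equations on the two-dimensional torus: Approximate Controllability across Topological Degrees by Two Low Mode Controls}
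\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We consider the Landau-Lifshitz-Gilbert equations (LLGEs) on the flat two-dimensional torus, with positive damping and a local effective field, which may contain anisotropy and Dzyaloshinskii-Moriya terms. The control consists of two scalar amplitudes multiplying two explicit profiles with Fourier frequencies in $\{-1,0,1\}^2$. We prove that, in any positive time, smooth controls steer any finite energy state arbitrarily close in $H^1$ to any other, even if the two states have different topological degrees. Solutions are understood in the sense of Struwe and are unique. The degree is changed through finite time singularities. Their number and signs can be prescribed, subject only to the balance of degrees, and so can their approximate times and places. The main tool is a blow-up theorem for the uncontrolled equation: for a suitable loop of initial data, every nearby loop contains a datum whose first singularity changes the degree by one, with a prescribed sign.
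\end{abstract}

\maketitle

\section{Introduction}
Let $\Tt=(\Rr/2\pi\mathbb Z)^2$ and let $\Sp$ be the unit sphere of $\Rr^3$. The state of a periodic ferromagnetic film is its magnetization $\M:[0,T]\times\Tt\to\Sp$. In the theory of Landau and Lifshitz \cite{LL} and Gilbert \cite{Gil}, it evolves by the Landau-Lifshitz-Gilbert equations (LLGEs)
\[
\M_t=\mu_1\M\times H_{\rm eff}-\mu_2\M\times(\M\times H_{\rm eff}),\qquad \mu_1\in\Rr,\quad \mu_2>0 .
\]
The effective field $H_{\rm eff}$ is the negative gradient of an energy, whose leading part is the exchange energy $\mathcal E_{ex}(\M)=\frac12\int_{\Tt}|\nabla\M|^2$. Throughout the article we assume that
\begin{equation}\label{heff}
H_{\rm eff}=\Delta\M+H_0(x,\M)+H_1(x,\M)\partial_1\M+H_2(x,\M)\partial_2\M,
\end{equation}
where the vector $H_0$ and the matrices $H_1,H_2$ are smooth on $\Tt\times\Rr^3$. This covers pure exchange, and also the energies
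\[
\mathcal E(\M)=\int_{\Tt}\Big(\frac12|\nabla\M|^2+\mathsf D\,\M\cdot\operatorname{curl}\M+\psi(x,\M)\Big)dx
\]
with Dzyaloshinskii-Moriya interaction and anisotropy. It does not cover a nonlocal stray field.

The energy space $H^1(\Tt;\Sp)$ is disconnected. Smooth maps are dense in it \cite{SU}, and so the degree
\[
\deg\M=\frac1{4\pi}\int_{\Tt}\M\cdot(\partial_1\M\times\partial_2\M)\,dx
\]
is a continuous integer valued function on it. The degree counts, with sign, the localized structures called skyrmions (see Melcher \cite{Mel}). No smooth evolution changes it. This makes skyrmions attractive for data storage, and it also makes writing and deleting them \cite{Rom} a difficult control problem for the continuum model.

Switching of small samples and control of walls in nanowires were studied by Alouges-Beauchard \cite{AB} and Carbou et al.\ \cite{CLT}. Biswas, Hausenblas and Mukherjee \cite{BHM} brought the low mode forcing of Agrachev-Sarychev \cite{AS} to the LLGEs. They use Lie brackets of three modes to study Galerkin and $L^2$-approximate controllability on an interval; see also Mukherjee et al.\ \cite{MFH}. For the harmonic map heat flow ($\mu_1=0$), Liu \cite{Liu} controls data with values in a hemisphere, and Coron-Xiang \cite{CX} prove global results for maps from a circle, within a homotopy class. Control and blow-up for this flow on a disk are the subject of Xiang \cite{Xi}. For the LLGEs on $\Tt$ with pure exchange, Jiao-Tai \cite{JT} prove exact controllability results under a small energy or a hemisphere condition. Either condition forces the degree to be zero.

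We ask whether a smooth field with a few low modes can connect \emph{different} degrees. The controlled system is
\begin{equation}\label{sys}
\left\{\begin{aligned}
\M_t&=\mu_1\M\times H_{\rm eff}-\mu_2\M\times(\M\times H_{\rm eff})+\M\times\vb-\nu\,\M\times(\M\times\vb),\\
\M(0)&=\M_0\in H^1(\Tt;\Sp),
\end{aligned}\right.
\end{equation}
where $\nu\in\Rr$ is fixed. The value $\nu=0$ gives the control term of \cite{BHM}. If $\mu_1\ne0$, the value $\nu=\mu_2/\mu_1$ corresponds to adding the applied field $\vb/\mu_1$ to $H_{\rm eff}$.

\subsection{Controllability of LLGEs across degrees by low mode forcing}
We use two scalar controls $v=(v_1,v_2)$:
\begin{equation}\label{control}
\vb(t,x)=v_1(t)\hb_1(x)+v_2(t)\hb_2(x).
\end{equation}
The fixed profiles $\hb_1,\hb_2\in C^\infty(\Tt;\Rr^3)$ are required to satisfy the following condition.
\begin{enumerate}
\item[(H)] The vectors $\hb_1(x),\hb_2(x)$ are linearly independent for every $x$, and $(|\hb_1|^2,\hb_1\cdot\hb_2,|\hb_2|^2)$ is an embedding of $\Tt$ into $\Rr^3$.
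\end{enumerate}
An example with frequencies in $\{-1,0,1\}^2$ is
\begin{equation}\label{example}
\hb_1=(2+\sin x_2)e_1,\qquad \hb_2=(2+\cos x_2)\cos x_1\,e_1+\big(4+(2+\cos x_2)\sin x_1\big)e_2 .
\end{equation}
Indeed, the three coefficients $(a,b,c)$ in \eqref{example} parametrize a torus of revolution inside $\{a>0,\,c>0\}$, and $(a,b,c)\mapsto(a^2,ab,b^2+c^2)$ is an embedding of that region.

Solutions have to be continued past singularities. We use the class introduced by Struwe \cite{Str} for the heat flow, and carried over to the LLGEs by Guo-Hong \cite{GH} and Harpes \cite{Har}.

\begin{defi}[Struwe solution]
Let $v$ be smooth. A Struwe solution of \eqref{sys} is a map $\M:[0,T]\to H^1(\Tt;\Sp)$ with $\M(0)=\M_0$, weakly continuous and strongly right-continuous, which is a smooth solution outside a finite set of times. A point $(t,x)$ with $t>0$ is singular if $\nabla\M$ is unbounded on $(t-\delta,t)\times B_\delta(x)$ for every small $\delta>0$.
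\end{defi}

This solution exists and is unique (Theorem \ref{wp}). In particular, it is determined by the control: right-continuity forbids inserting a bubble by hand, as in reverse bubbling \cite{Top02}.

\begin{defi}[$H^1$-approximate controllability]
We call \eqref{sys} globally $H^1$-approximately controllable in time $T$ if, for every $\M_0\in H^1(\Tt;\Sp)$, the final states $\M(T)$ of the Struwe solutions with $v\in C_c^\infty((0,T);\Rr^2)$ are dense in $H^1(\Tt;\Sp)$.
\end{defi}

The choice of norm matters. The maps of any one degree are dense in $L^2(\Tt;\Sp)$, so $L^2$-approximate controllability does not see the degree, whereas approximation in $H^1$ requires reaching it exactly.

\begin{thm}\label{main}
Let $\mu_2>0$ and $\mu_1,\nu\in\Rr$, and assume \eqref{heff} and {\rm(H)}. Then the system \eqref{sys}--\eqref{control} is globally $H^1$-approximately controllable in every time $T>0$.
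\end{thm}

This is a consequence of a more precise result, in which the singularities are prescribed.

\begin{thm}\label{program}
Under the assumptions of Theorem \ref{main}, let $T,\eps>0$ and $\M_0,\M_1\in H^1(\Tt;\Sp)$. Let $L\ge0$ and $\sigma_1,\dots,\sigma_L\in\{-1,1\}$ satisfy
\[
\sigma_1+\dots+\sigma_L=\deg\M_1-\deg\M_0 .
\]
Let $I_1,\dots,I_L\subset(0,T)$ be disjoint nonempty open intervals in increasing order, and let $\mathcal O_1,\dots,\mathcal O_L\subset\Tt$ be nonempty open sets. Then there is $v\in C_c^\infty((0,T);\Rr^2)$ whose Struwe solution has the following properties.
\begin{enumerate}[(i)]
\item It has exactly $L$ singular points, one in each $I_j\times\mathcal O_j$.
\item At the $j$-th singular time the degree changes by $\sigma_j$ and the exchange energy drops by $4\pi$.
\item $\|\M(T)-\M_1\|_{H^1}<\eps$. If $\M_1$ is smooth, $H^1$ can be replaced here by any prescribed $H^k$.
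\end{enumerate}
\end{thm}

The proofs are completed in Section \ref{sec.across}. We outline the ideas. Short and strong pulses move each spin separately, and Lie brackets of the two profiles generate a dense set of rotation fields. This gives controllability within one degree, and lets us prepare a skyrmion-antiskyrmion pair, whose total degree is zero. We then switch the control off and let the equation collapse one partner. The difficulty is that collapse is expected to be unstable, of codimension one \cite{BW}, while the pair can be prepared only approximately. An example of blow-up is therefore not enough. We need a set of blow-up data that a whole curve of reachable states cannot avoid.

\subsection{A robust blow-up theorem for uncontrolled LLGEs}
We write $\Sm=C^\infty(\Tt;\Sp)$. Loops are parametrized by $\theta\in\Rr/2\pi\mathbb Z$.

\begin{thm}\label{robust}
Let $\mu_2>0$, $\mu_1\in\Rr$ and $v=0$, and assume \eqref{heff}. Let $\N\in\Sm$ be equal to $-e_3$ on a disk $B_{4R}(x_0)$ with $0<R<1/2$. Let $\sigma\in\{-1,1\}$ and $\delta>0$. Then there are $t_*\in(0,\delta)$, $\eta>0$ and a smooth loop $\gamma_\theta\in\Sm$ with
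\[
\gamma_\theta=\N\ \text{ outside }B_R(x_0),\qquad \deg\gamma_\theta=\deg\N,\qquad \mathcal E_{ex}(\gamma_\theta)\le\mathcal E_{ex}(\N)+8\pi+\delta,
\]
such that the following holds.
\begin{enumerate}[(i)]
\item Let $\M_0\in\Sm$ satisfy $\|\M_0-\gamma_\theta\|_{C^1}<\eta$ for some $\theta$, and suppose that its solution has a first singular time $T^*\le t_*$. Then there is exactly one singular point at that time, and it lies in $B_R(x_0)$. The exchange energy drops by $4\pi$, and $\deg\M(T^*)=\deg\N+\sigma$.
\item Every $H^3$-continuous loop $\tilde\gamma_\theta\in\Sm$ with $\|\tilde\gamma_\theta-\gamma_\theta\|_{C^1}<\eta$ for all $\theta$ contains a datum whose solution has a singular time in $(0,t_*]$.
\end{enumerate}
\end{thm}

For $\sigma=-1$, in a stereographic coordinate and after rescaling, the loop is $\bar z+\alpha/z$ with $\alpha$ running over a small circle. This is a tiny holomorphic bubble on an antiholomorphic one, with exchange energy close to $8\pi$. The loop represents the Hopf map. If no solution blows up, then for topological reasons one of them still covers almost the whole sphere twice at time $t_*$. That solution has dissipated almost no energy, so its bubble has stayed tiny. A virial identity shows that this is impossible.

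\subsection{Novelty of the work}
To our knowledge, Theorem \ref{main} is the first global controllability result for the LLGEs that connects different homotopy classes in the energy norm. It also removes the restrictions on the initial state from exact results with localized controls, once our two modes are made available. For pure exchange and $\mu_1\neq0$, \cite[Theorem 1.1]{JT} steers every state that is close enough in $H^1$ to a constant exactly to that constant, in any given time, by a bounded applied field supported in a given open set. Theorem \ref{main} brings every finite energy state into that neighbourhood. We do not claim exact controllability by the two modes alone, and we give no bound on the size of the controls.

Finite time blow-up itself is known. For the heat flow see Chang-Ding-Ye \cite{CDY} and D\'avila-del Pino-Wei \cite{DPW}; the latter paper also proves a codimension one stability result. For the LLGEs on $\Rr^2$ with pure exchange, Xu-Zhao \cite{XZ} constructed equivariant blow-up solutions, and Wei-Zhang-Zhou \cite{WZZ} constructed solutions without symmetry by gluing. These works obtain the blow-up rate, which we do not. Our proof is independent of them and gives the intersection property (ii) of Theorem \ref{robust}.

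Several ideas come from earlier work. Van den Berg-Williams \cite{BW} used a topologically nontrivial family of data to force blow-up in finite \emph{or infinite} time. The interaction of bubbles of opposite orientation was quantified by Topping \cite{Top04}. Separate estimates for the antiholomorphic part of the derivative appear there and in Song-Waldron \cite{SW}. Generating polynomials by Lie brackets is the method of ensemble control of Bloch equations, see Li-Khaneja \cite{LK} and Beauchard-Coron-Rouchon \cite{BCR}. The steps we regard as new are the virial argument of Proposition \ref{persist}, its combination with a min-max bound, and the intersection argument of Proposition \ref{jump}.

\section{Wellposedness of the LLGEs}
In this section we prove local estimates that are used throughout the article. We then deduce Struwe's theory for \eqref{sys}, since we need it with lower order terms.

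\subsection{Notation and operators}
We write $z=x_1+ix_2$, $B_r=B_r(0)$, and
\[
\dbar=\partial_1+i\partial_2,\qquad \partial=\partial_1-i\partial_2,
\]
without the usual factor $1/2$. Their fundamental solutions are $1/(2\pi z)$ and $\Gamma:=1/(2\pi\bar z)$, respectively.

Let $u$ be a smooth map into $\Sp$. For a tangent field $X$ along $u$ we set $iX:=u\times X$. The tangential parts $D_kX$, $D_tX$ of $\partial_kX$, $\partial_tX$ commute with $i$. We put
\[
\tau=\Delta u+|\nabla u|^2u,\qquad J=u\cdot(\partial_1u\times\partial_2u),\qquad q_\pm=\partial_1u\pm i\partial_2u,\qquad q=q_+ .
\]
The following identities are checked in Appendix \ref{app.id}:
\begin{gather}
|q_\pm|^2=|\nabla u|^2\mp2J,\qquad (D_1-iD_2)q=\tau,\qquad (D_1+iD_2)\tau=(D_1^2+D_2^2)q-Jq,\label{id1}\\
\partial_t\big(\varphi(u)J\big)=\dv\jb,\qquad |\jb|\le|\varphi(u)|\,|u_t|\,|\nabla u|\qquad\text{for }\varphi\in C^\infty(\Sp).\label{id2}
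\end{gather}
We identify $\Sp$ with $\Cc\cup\{\infty\}$ by the holomorphic coordinate $w=(u^1+iu^2)/(1+u^3)$, so that $-e_3=\infty$. Then
\begin{equation}\label{qw}
|q_+|=\frac{2|\dbar w|}{1+|w|^2},\qquad |q_-|=\frac{2|\partial w|}{1+|w|^2}.
\end{equation}

With $\kappa=\mu_2+i\mu_1$ and a bounded control, the system \eqref{sys} has the form
\begin{equation}\label{loc}
u_t=\kappa\tau+F,\qquad F\cdot u=0,\qquad |F|\le\Lambda(1+|\nabla u|).
\end{equation}
The reflection $x_2\mapsto-x_2$ preserves this form and exchanges $q_+$ and $q_-$. Hence the estimates for $q$ in the next subsection hold for $q_-$ as well.

\subsection{Local estimates}
Here $u$ is a smooth solution of \eqref{loc} and $\chi=\chi(x)\ge0$ is a Lipschitz function with compact support.

\begin{lem}\label{lem.en}
Let $\varrho$ be one of $|\nabla u|^2$, $|q_+|^2$, $|q_-|^2$. Then, with $C=C(\kappa)$,
\begin{equation}\label{energy}
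\Big|\frac d{dt}\int\chi^2\varrho+2\mu_2\int\chi^2|\tau|^2\Big|\le\mu_2\int\chi^2|\tau|^2+C\int\big(|\nabla\chi|^2|\nabla u|^2+\chi^2|F|^2\big).
\end{equation}
\end{lem}
\begin{proof}
We have $\partial_t|\nabla u|^2=2\dv(u_t\cdot\nabla u)-2\mu_2|\tau|^2-2F\cdot\tau$. By \eqref{id1} and \eqref{id2}, the other two densities obey the same law with a different flux, again bounded by $C|u_t||\nabla u|$. Multiply by $\chi^2$, integrate, and use Young's inequality.
\end{proof}

We fix for the rest of the article the exponent
\[
p=2+\frac{\mu_2}{4|\kappa|}\in\Big(2,\frac94\Big].
\]
The next lemma needs smallness of $q$ only. It therefore applies in the presence of a holomorphic bubble of any size.

\begin{lem}\label{lem.q}
There are $\eps_0,c,C>0$, depending only on $\kappa$, such that for $s\in\{2,p\}$, at every time at which $\int_{\supp\chi}|q|^2\le\eps_0$,
\begin{equation}\label{qs}
\frac d{dt}\int\chi^2|q|^s+c\int\chi^2|q|^{s-2}\big(|Dq|^2+|\nabla u|^2|q|^2\big)\le C\int\big(|\nabla\chi|^2|q|^s+\chi^2|q|^{s-2}|F|^2\big).
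\end{equation}
\end{lem}
\begin{proof}
Since $D_tq=(D_1+iD_2)u_t$, the identities \eqref{id1} give
\[
D_tq=\kappa\Big((D_1^2+D_2^2)q-\tfrac12|\nabla u|^2q+\tfrac12|q|^2q\Big)+(D_1+iD_2)F .
\]
We take the scalar product with $\chi^2|q|^{s-2}q$ and integrate by parts. Note that $X\cdot\kappa X=\mu_2|X|^2$, that
\[
\big|D(|q|^{s-2}q)-|q|^{s-2}Dq\big|\le(s-2)|q|^{s-2}|Dq|,
\]
and that $(s-2)|\kappa|\le\mu_2/4$. With Young's inequality we obtain
\[
\frac1s\frac d{dt}\int\chi^2|q|^s+\frac{\mu_2}2\int\chi^2|q|^{s-2}\big(|Dq|^2+|\nabla u|^2|q|^2\big)\le\frac{\mu_2}2\int\chi^2|q|^{s+2}+C\int\big(|\nabla\chi|^2|q|^s+\chi^2|q|^{s-2}|F|^2\big).
\]
The Sobolev inequality $\|\phi\|_{L^2}\le C\|\nabla\phi\|_{L^1}$ for $\phi=\chi|q|^{(s+2)/2}$ and the Cauchy-Schwarz inequality yield
\[
\int\chi^2|q|^{s+2}\le C\int_{\supp\chi}|q|^2\cdot\int\big(\chi^2|q|^{s-2}|Dq|^2+|\nabla\chi|^2|q|^s\big).
\]
For small $\eps_0$ the term with $Dq$ is absorbed. (The lemma is only used for $\chi$ supported in a disk, which we understand as part of the statement.)
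\end{proof}

\begin{cor}\label{cor.q}
Suppose that $\int_{B_{3r}}|q|^2\le\eps_0$ and $\int_{B_{3r}}|\nabla u|^2\le E_0$ for $0\le t<t_1$. Then, with $C$ depending on $\kappa,r,E_0,\Lambda$ and an upper bound for $t_1$,
\begin{gather}
\int_0^{t_1}\!\!\int_{B_{2r}}|q|^4\le C,\qquad \sup_t\,t\int_{B_r}|q|^p+\int_0^{t_1}\!t\int_{B_r}|q|^{p+2}\le C,\label{q4}\\
\sup_t\int_{B_r}|q|^p\le C+\int_{B_{2r}}|q(0)|^p.\label{qp}
\end{gather}
\end{cor}
\begin{proof}
Since $|q|^2\le2|\nabla u|^2$, the second term of \eqref{qs} controls $\int\chi^2|q|^{s+2}$. The case $s=2$ gives the first bound. For $s=p$, take $\chi$ supported in $B_{2r}$, with $0\le\chi\le1$ and $\chi=1$ on $B_r$. For every $\eps>0$ we have
\[
|q|^{p-2}|F|^2\le\eps|\nabla u|^2|q|^p+C_\eps(1+|\nabla u|^2).
\]
After absorbing the first term, the right side of \eqref{qs} is bounded in $L^1(0,t_1)$, because $p\le4$. Integration in time with the weights $t$ and $1$ gives the remaining bounds.
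\end{proof}

\subsection{Wellposedness of the system \eqref{sys}}
Let $v$ be smooth. We write \eqref{sys} as
\begin{equation}\label{parab}
\M_t-\mu_2\Delta\M-\mu_1\M\times\Delta\M=\mu_2|\nabla\M|^2\M+F .
\end{equation}
This system is strongly parabolic. We use two standard facts about such systems: smooth data have local smooth solutions \cite[Chapter 15]{Tay}, and the interior $W^{2,1}_s$ and Schauder estimates hold for linear systems with H\"older coefficients \cite[Chapter VII]{LSU}. The constraint is preserved, since $|\M|^2-1$ solves a linear homogeneous heat equation.

For smooth solutions and integers $k\ge3$ there are increasing functions $\mathcal P_k$ and constants $C_k$, independent of $v$, such that
\begin{equation}\label{Hk}
\frac d{dt}\|\M\|_{H^k}^2\le\mathcal P_k(\|\M\|_{H^k})+C_k|v(t)|\,\|\M\|_{H^k}^2 .
\end{equation}
To see this, write $\M\times\Delta\M=\dv(\M\times\nabla\M)$ and take the $H^k$ scalar product with $\M$. The top order term $(\M\times\nabla\partial^\beta\M)\cdot\nabla\partial^\beta\M$ vanishes. The commutators and the other terms without control are bounded by a function of $\|\M\|_{H^k}$ times $\|\M\|_{H^{k+1}}$, because $H^{k-1}$ is an algebra, and they are absorbed by the dissipation. The control term has $H^k$ norm at most $C|v|\|\M\|_{H^k}$, by the tame product estimate and $|\M|=1$.

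If $\M,\M'$ are smooth solutions with controls $v,v'$, the same cancellation and the inequality $\|d\|_{L^4}^2\le C\|d\|_{L^2}\|d\|_{H^1}$ give, for $d=\M-\M'$,
\begin{equation}\label{diff}
\frac d{dt}\|d\|_{L^2}^2\le C\big(1+\|\nabla\M\|_{L^4}^4+\|\nabla\M'\|_{L^4}^4\big)\|d\|_{L^2}^2+C|v-v'|^2 .
\end{equation}
Here $C$ depends on a bound for the controls.

\begin{thm}\label{wp}
Let $v\in C^\infty([0,T];\Rr^2)$.
\begin{enumerate}[(a)]
\item For every $\M_0\in H^1(\Tt;\Sp)$ there is a unique Struwe solution. It is smooth at all positive times that carry no singular point, and up to $t=0$ if $\M_0\in\Sm$.
\item At a singular time $T^*$ there are finitely many singular points $(T^*,y_l)$. As $t\uparrow T^*$, $\M(t)\to\M(T^*)$ smoothly away from the $y_l$, and
\[
|\nabla\M(t)|^2dx\rightharpoonup|\nabla\M(T^*)|^2dx+\sum_lc_l\delta_{y_l},\qquad c_l\ge\eps_0/2 .
\]
\item The set of $\M_0\in\Sm$ whose solution is smooth on $[0,T]$ is open in $\Sm$ for the $H^3$ topology. On this set, $\M_0\mapsto\M\in C([0,T];C^1)$ is continuous.
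\end{enumerate}
\end{thm}
\begin{proof}
We follow \cite{Str}. For smooth solutions, \eqref{energy} with $\chi=1$ and Gronwall's inequality bound $\nabla\M$ in $L^\infty_tL^2_x$ and $\M_t$ in $L^2_{t,x}$.

\emph{Regularity criterion.} Suppose that $\M$ is smooth and $\int_{B_{3r}(x)}|\nabla\M|^2\le\eps_0/2$ on $[t_0,t_1)$. We claim that all derivatives of $\M$ obey a priori bounds on $[t_0+s,t_1)\times B_{r/2}(x)$, for each $s>0$. Indeed, \eqref{q4} applies to both $q_+$ and $q_-$ and bounds $\nabla\M$ locally in $L^\infty_tL^p_x\cap L^{p+2}_{t,x}$. Together with the bound on $\M_t$, this makes $\M$ H\"older continuous in $(t,x)$. For $2<a<4$, the $W^{2,1}_a$ estimate for \eqref{parab} and the parabolic Sobolev embedding improve $\nabla\M\in L^{2a}$ to $\nabla\M\in L^{4a/(4-a)}$. Starting from $a=(p+2)/2>2$, finitely many steps give a H\"older bound on $\nabla\M$. The Schauder estimates give the rest.

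\emph{Existence.} Approximate $\M_0$ in $H^1$ by maps in $\Sm$. By \eqref{energy}, their solutions satisfy the criterion with a common radius on a common time interval. A subsequence converges to a solution that is smooth for $t>0$. It attains $\M_0$ in $L^2$, and $\limsup_{t\downarrow0}\mathcal E_{ex}(\M(t))\le\mathcal E_{ex}(\M_0)$, so it attains $\M_0$ in $H^1$.

Let $T^*$ be the end of its maximal interval of smoothness. As $t\uparrow T^*$, $\M(t)$ converges in $L^2$ and weakly in $H^1$, and the measures $|\nabla\M(t)|^2dx$ converge by \eqref{energy}. The criterion applies near every point that is not an atom of mass at least $\eps_0/2$ of the limit measure. This proves (b). We restart from $\M(T^*)$. Each restart loses a fixed amount of energy, so there are finitely many of them.

\emph{Uniqueness.} Suppose that two Struwe solutions agree before time $t_0$. They agree at $t_0$ by weak continuity. By right-continuity, their energy on small disks is uniformly small on some interval $[t_0,t_0+\delta]$. The first bound in \eqref{q4}, applied on $[t_0+s,t_0+\delta]$ with $s\downarrow0$, shows that both gradients belong to $L^4_{t,x}$ there. By \eqref{diff}, the solutions agree on this interval.

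\emph{Proof of (c).} Let $\M$ be smooth on $[0,T]$ and let $\M^n(0)\in\Sm$ tend to $\M(0)$ in $H^3$. As long as $|\nabla\M^n|\le\sup|\nabla\M|+1$, the $\M^n$ are uniformly bounded in $H^3$, by \eqref{Hk} for short times and by the criterion afterwards. On that interval \eqref{diff} and interpolation give $\|\M^n-\M\|_{C^1}\to0$ uniformly. Hence for large $n$ the interval is all of $[0,T]$.
\end{proof}

\section{Controllability within one degree by low mode forcing}
In this section we assume (H) and fix an integer $k\ge3$. We show that whole paths of targets can be approximated by paths of reachable states.

\subsection{Lie bracket}
The action of $SO(3)$ on $\Sp$ extends to an action $(g,m)\mapsto g\cdot m$ of its complexification $SO(3,\Cc)\cong PSL_2(\Cc)$ by M\"obius transformations. For $X\in\Cc^3$ let $\widehat X$ be the matrix of $Y\mapsto X\times Y$, so that $[\widehat X,\widehat Y]=\widehat{X\times Y}$. For $X=a+ib$ with $a,b\in\Rr^3$, the matrix $\widehat X$ generates the vector field $a\times m+m\times(b\times m)$ on $\Sp$. Thus the control term of \eqref{sys} is generated by $c_\nu\widehat\vb$, where $c_\nu=-1+i\nu$.

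We work in the Banach algebra $C([0,2\pi];H^k(\Tt;\Cc^{3\times3}))$. Let $\mathcal H$ be the closure of the group of all finite products of the elements
\begin{equation}\label{gen}
(\theta,x)\mapsto\exp\big(a(\theta)c_\nu\widehat\hb_j(x)\big),\qquad a\in C([0,2\pi];\Rr),\quad j=1,2 .
\end{equation}

\begin{lem}\label{lie}
For every $X\in C([0,2\pi];H^k(\Tt;\Rr^3))$ we have $\exp\widehat X\in\mathcal H$.
\end{lem}
\begin{proof}
In any Banach algebra,
\[
e^{A+B}=\lim_n\big(e^{A/n}e^{B/n}\big)^n,\qquad e^{[A,B]}=\lim_n\big(e^{A/n}e^{B/n}e^{-A/n}e^{-B/n}\big)^{n^2}.
\]
Hence $\mathfrak h=\{X:\exp(s\widehat X)\in\mathcal H\text{ for all }s\in\Rr\}$ is a closed real Lie algebra for the cross product. So is
\[
\mathfrak l=\{Y\in H^k(\Tt;\Cc^3): a(\theta)Y\in\mathfrak h\text{ for all }a\in C([0,2\pi];\Rr)\},
\]
and $\mathfrak l$ contains $Y_j=c_\nu\hb_j$. By partitions of unity in $\theta$, it is enough to prove that $\mathfrak l\supset H^k(\Tt;\Rr^3)$.

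Put $Z=Y_1\times Y_2\in\mathfrak l$. For every scalar function $\phi$,
\[
Y_j\times(Y_l\times\phi Z)=-c_\nu^2(\hb_j\cdot\hb_l)\,\phi Z .
\]
Let $\mathcal A\subset H^k(\Tt;\Cc)$ be the closed real algebra generated by $1$ and the functions $c_\nu^2\,\hb_j\cdot\hb_l$. Then $\phi Z$, $\phi\,Y_1\times Z$ and $\phi\,Y_2\times Z$ belong to $\mathfrak l$ for all $\phi\in\mathcal A$.

By (H) and the Weierstrass theorem in $C^k$, real polynomials in the functions $\hb_j\cdot\hb_l$ are dense in $H^k(\Tt;\Rr)$. If $\nu=0$, it follows that $\mathcal A=H^k(\Tt;\Rr)$. If $\nu\ne0$, then $c_\nu^2\notin\Rr$, and the values of $c_\nu^2|\hb_1|^2$ lie in the interior of a closed disk that misses the real axis. By Runge's theorem, there are polynomials tending uniformly to $i$ on this disk and to $-i$ on its mirror image. After symmetrization their coefficients are real. Hence $i\in\mathcal A$, and so $\mathcal A=H^k(\Tt;\Cc)$.

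Finally, $c_\nu^{-2}Z$, $c_\nu^{-3}Y_1\times Z$ and $c_\nu^{-3}Y_2\times Z$ form a smooth real frame, by (H). The claim follows in both cases.
\end{proof}

\subsection{Approximate controllability to a path of targets}
\begin{prop}\label{path}
Let $\M_0\in\Sm$ and let $\N_\theta\in\Sm$, $\theta\in[0,2\pi]$, be an $H^k$-continuous path with $\deg\N_\theta=\deg\M_0$. Let $\eps>0$. For all sufficiently small $\delta>0$ there are controls $v^\theta\in C_c^\infty((0,\delta);\Rr^2)$ whose solutions $\M^\theta$ are smooth on $[0,\delta]$, such that $\theta\mapsto\M^\theta(\delta)$ is $H^k$-continuous and $\|\M^\theta(\delta)-\N_\theta\|_{H^k}<\eps$ for all $\theta$.
\end{prop}
\begin{proof}
By Hopf's theorem, $\M_0$ and $\N_0$ are smoothly homotopic. Following this homotopy and then the path, we get a family $\N_{\theta,s}$, $H^k$-continuous in $(\theta,s)$, with $\N_{\theta,0}=\M_0$ and $\N_{\theta,1}=\N_\theta$. For $m,m'\in\Sp$ with $m\cdot m'>0$ we have
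\[
m'=\exp\big(\widehat X(m,m')\big)m,\qquad X(m,m')=\frac{\arcsin|m\times m'|}{|m\times m'|}\,m\times m',
\]
and $X$ is smooth. Subdividing the $s$-interval and using Lemma \ref{lie}, we find $g\in\mathcal H$ with $\N_\theta=g_\theta\cdot\M_0$. Since the action is smooth, there is a product $\tilde g$ of elements \eqref{gen} with $\|\tilde g_\theta\cdot\M_0-\N_\theta\|_{H^k}<\eps/2$ for all $\theta$.

Let $(a_l,j_l)$, $1\le l\le l_*$, describe the factors of $\tilde g$ in the order in which they act. Choose $b_l\in C_c^\infty((0,1))$ with integral one and with disjoint supports in the same order, and put
\[
\bar\vb^\theta(s)=\sum_la_l(\theta)b_l(s)\hb_{j_l},\qquad \vb^\theta(t)=\delta^{-1}\bar\vb^\theta(t/\delta).
\]
The solution of the ordinary differential equation
\begin{equation}\label{ode}
\partial_s\bar\M=\bar\M\times\bar\vb^\theta-\nu\,\bar\M\times(\bar\M\times\bar\vb^\theta),\qquad\bar\M(0)=\M_0,
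\end{equation}
satisfies $\bar\M(1)=\tilde g_\theta\cdot\M_0$.

The integral $\int_0^\delta|v^\theta|\,dt$ is bounded independently of $\delta$ and $\theta$. By \eqref{Hk}, for small $\delta$ the solutions $\M^\theta$ are uniformly bounded in $H^{k+2}$ on $[0,\delta]$, and hence smooth there. So $s\mapsto\M^\theta(\delta s)$ solves \eqref{ode} up to an error $O(\delta)$ in $L^2$. Gronwall's inequality and interpolation give $\M^\theta(\delta)\to\tilde g_\theta\cdot\M_0$ in $H^k$ as $\delta\to0$, uniformly in $\theta$. For fixed $\delta$, continuity in $\theta$ follows from \eqref{diff} and interpolation.
\end{proof}

The next statement lets us wait for any length of time without creating singularities.

\begin{cor}\label{wait}
Let $\M_0,\N\in\Sm$ have the same degree and let $T,\eps>0$. There is $v\in C_c^\infty((0,T);\Rr^2)$ whose solution is smooth on $[0,T]$ and satisfies $\|\M(T)-\N\|_{H^k}<\eps$.
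\end{cor}
\begin{proof}
By \eqref{Hk}, there are $s_0,C>0$ such that every uncontrolled solution with smooth datum within distance $1$ of $\N$ in $H^{k+2}$ is smooth on $[0,2s_0]$, with $\|\M_t\|_{H^k}\le C$. We may assume $4Cs_0<\eps$. Using Proposition \ref{path}, steer to within $\min(1,\eps/2)$ of $\N$ in $H^{k+2}$, in less than the remaining time. If the time then left is at most $2s_0$, switch the control off until $T$. Otherwise switch it off for a time $s_0$ and repeat. The procedure ends after finitely many steps.
\end{proof}

\section{Blow-up theorem for uncontrolled LLGEs}
For $\alpha\in\Cc$, let $U_\alpha:\Cc\to\Sp$ be the smooth map given by
\[
w=\bar z+\frac\alpha z .
\]
By \eqref{qw}, it satisfies
\begin{equation}\label{Ualpha}
|q_+|=\frac4{1+|w|^2}\le4,\qquad |q_-|\le\frac{4|\alpha|}{|z|^2}.
\end{equation}
As $\alpha\to0$, $U_\alpha$ converges smoothly away from the origin to the antiholomorphic map $U_0$, for which $|\nabla U_0|^2=8(1+|z|^2)^{-2}$.

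\subsection{A small bubble cannot persist}
\begin{prop}\label{persist}
Let $t_1>0$. There is no sequence $u_n$ of smooth solutions of \eqref{loc} on $[0,t_1]\times B_1$, with constants $\Lambda=\Lambda_n\to0$, such that
\begin{enumerate}[(a)]
\item $\sup_{n,t}\|\nabla u_n(t)\|_{L^2(B_1)}<\infty$;
\item $|q(u_n(0))|\le5$ and $\|u_n(0)-U_{\alpha_n}\|_{C^1(B_1)}\to0$, where $\alpha_n\ne0$ and $\alpha_n\to0$;
\item $\int_0^{t_1}\!\int_{B_1}|\tau(u_n)|^2\to0$.
\end{enumerate}
\end{prop}
\begin{proof}
Suppose that such a sequence exists. We mostly omit the index $n$, which is always taken large. Constants do not depend on $n$, on $t$, or on the radius $\rho$ introduced below.

\emph{Step 1. Consequences of small dissipation.} By \eqref{energy}, (a) and (c), for every fixed Lipschitz $\chi$ with compact support in $B_1$ and each density $\varrho$ of Lemma \ref{lem.en},
\begin{equation}\label{frozen}
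\sup_t\Big|\int\chi^2\big(\varrho(t)-\varrho(0)\big)\Big|\to0 .
\end{equation}
Also $u_t\to0$ in $L^2_{t,x}$, so that $\sup_t\|u(t)-U_0\|_{L^2(B_1)}\to0$. By (b) and \eqref{frozen}, Corollary \ref{cor.q} applies to $q$ on small disks of a fixed radius. Therefore
\begin{equation}\label{qLp}
\sup_t\|q(t)\|_{L^p(B_{1/2})}\le C .
\end{equation}
Away from the origin it applies to $q_-$ as well, so $u(t)$ is bounded in $W^{1,p}_{loc}(B_1\setminus\{0\})$. Hence
\begin{equation}\label{unif}
u(t)\to U_0\quad\text{locally uniformly in }B_1\setminus\{0\},\text{ uniformly in }t\in[0,t_1].
\end{equation}

For small $\rho>0$ define
\[
Q(t)^2=\int_{B_{3\rho}}\big(|Dq|^2+|\nabla u|^2|q|^2\big).
\]
Since $\partial_kq=D_kq-(q\cdot\partial_ku)u$ and $\tau=(D_1-iD_2)q$, the $L^2(B_{3\rho})$ norms of $\nabla q$ and $\tau$ are at most $CQ$. Choose a smooth $\chi$ with $0\le\chi\le1$, equal to $1$ on $B_{3\rho}$, supported in $B_{\sqrt\rho}$, and with $\int|\nabla\chi|^2\le C/|\log\rho|$. By (b) and \eqref{frozen} with the cutoff $|\nabla\chi|$,
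\[
\limsup_n\,\sup_t\int|\nabla\chi|^2|q|^2\le25\int|\nabla\chi|^2 .
\]
So \eqref{qs} with $s=2$ gives
\begin{equation}\label{Qsmall}
\limsup_n\int_0^{t_1}Q^2\,dt\le C\Big(\rho+\frac1{|\log\rho|}\Big).
\end{equation}

\emph{Step 2. The shape of the bubble.} We claim that there is $r_0\in(0,1/8)$ with the following property. For every $t$ there are $\xi\in\Cc$, $\lambda>0$ and a function $G\ge0$ such that, with
\[
\ell(z)=\lambda+|z-\xi|,\qquad \Co_j=B_{2^{j+1}\lambda}(\xi),\qquad B=B_{2r_0},
\]
we have
\begin{equation}\label{shape}
|\nabla u|\le C\frac{\lambda}{\ell^2}+G\ \text{ in }B_{r_0},\qquad\|G\|_{L^p(B_{r_0})}\le C,\qquad |w|<1\ \text{ in }\overline B\setminus\Co_0 .
\end{equation}
Moreover $|\xi|+\lambda\to0$ uniformly in $t$, and $u|_B$ has degree one over the hemisphere $\{|w|>1\}$. No regularity of $\xi$ or $\lambda$ in time will be needed.

By \eqref{unif}, $|w|\le3r_0$ on $\partial B$ for all $t$. So the degree over the hemisphere does not depend on $t$, and by (b) it is that of $U_{\alpha_n}$. This map takes the value $\infty$ only at $z=0$, where $1/w=z/(|z|^2+\alpha_n)$ preserves orientation. Hence the degree is one.

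We now use the Carleman similarity principle (compare \cite[Section 2.3]{MS}), in the following direct form. Write $w=\psi_1/\psi_2$ with a smooth $\psi:\overline B\to\Cc^2$, $|\psi|=1$. Decompose $\dbar\psi=a\psi+b$, with $a$ scalar and $b$ Hermitian orthogonal to $\psi$. Then $|b|=|\psi_2\dbar\psi_1-\psi_1\dbar\psi_2|=|q|/2$. The matrix $A=b\psi^*$ satisfies $A\psi=b$, and $\|A\|_{L^p(B)}\le C$ by \eqref{qLp}. For small $r_0$ the equation
\[
g=\mathrm{Id}+\frac1{2\pi z}*(\mathbf 1_BAg)
\]
is solved by contraction in $C(\overline B;\Cc^{2\times2})$. By the H\"older and Calder\'on-Zygmund inequalities,
\[
\dbar g=Ag,\qquad\|g-\mathrm{Id}\|_{L^\infty(B)}\le Cr_0^{1-2/p},\qquad\|\nabla g\|_{L^p(B)}\le C,
\]
with $C$ independent of $r_0$. The vector $\phi=g^{-1}\psi$ does not vanish and satisfies $\dbar\phi=a\phi$. So $W=\phi_1/\phi_2$ is a continuous map $\overline B\to\Sp$, holomorphic in $B$, and $w=g\cdot W$ for the usual action by fractional linear maps.

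Fix $r_0$ so small that $|W|\le1/10$ on $\partial B$ and that, for every $g'$ on the segment from $\mathrm{Id}$ to $g(z)$,
\[
|W|\le\tfrac45\ \Longrightarrow\ |g'\cdot W|<1,\qquad\qquad |W|\ge\tfrac7{10}\ \Longrightarrow\ |g'\cdot W|\ge\tfrac12 .
\]
By homotopy, $W$ has degree one over $\infty$. So it has a single pole, which is simple:
\[
W=\frac\beta{z-\xi}+W_0,\qquad W_0\text{ holomorphic in }B,\qquad\lambda:=|\beta|>0 .
\]
By \eqref{unif}, the set $\{z\in\overline B:|w|\ge1/2\}$ shrinks to the origin uniformly in $t$. It contains $\xi$, so $|\xi|\le r_0$. The residue theorem gives $\lambda\le r_0/5$, and the maximum principle then gives $|W_0|\le3/10$. Thus $|W|\ge7/10$ on $B_\lambda(\xi)$, so this disk shrinks to the origin too. Outside $\Co_0$ we have $|W|\le4/5$, hence $|w|<1$. Finally, $|W_0'|\le C$ in $B_{r_0}$ and $|W|\ge\frac7{10}\lambda/|z-\xi|$ in $B_\lambda(\xi)$, so that
\[
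|\nabla u|\le C|\nabla g|+C\frac{|W'|}{1+|W|^2}\le C\frac\lambda{\ell^2}+C(1+|\nabla g|)\quad\text{in }B_{r_0}.
\]
This proves the claim. By scaling and H\"older's inequality, \eqref{shape} implies
\begin{equation}\label{conseq}
\|\nabla u\|_{L^p(\Co_0)}\le C\lambda^{2/p-1},\qquad\sup_{y\in\Cc}\int_{B_{r_0}}\frac{1+|\nabla u(z)|}{|z-y|}\,dx\le C .
\end{equation}

\emph{Step 3. A weighted estimate.} From now on $3\rho<r_0$, and $n$ is so large that $\Co_1\subset B_{\rho/4}$ for all $t$. We show that
\begin{equation}\label{weighted}
\int_{B_\rho}\frac{|\nabla u||q|}{\ell}\le C\big(Q+\rho^{1-2/p}\big).
\end{equation}
Let $\bar q_j$ be the mean of $|q|$ over $\Co_j$. Since $u(\Co_0)$ covers a hemisphere, $\|\nabla u\|^2_{L^2(\Co_0)}\ge4\pi$. By \eqref{conseq} and the Sobolev-Poincar\'e inequality,
\[
\bar q_0\|\nabla u\|_{L^2(\Co_0)}\le\big\||\nabla u||q|\big\|_{L^2(\Co_0)}+\|\nabla u\|_{L^p(\Co_0)}\big\||q|-\bar q_0\big\|_{L^{2p/(p-2)}(\Co_0)}\le CQ .
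\]
Hence $\bar q_0\le CQ$. Let $j_*$ be the first index with $\Co_{j_*}\supset B_\rho$. Then $\Co_{j_*}\subset B_{3\rho}$, and Poincar\'e's inequality gives $|\bar q_{j+1}-\bar q_j|\le CQ$ for $j<j_*$. Therefore
\[
\int_{B_\rho}\frac{\lambda|q|}{\ell^3}\le C\sum_{j\le j_*}2^{-j}\bar q_j\le C\sum_{j\ge0}2^{-j}(1+j)Q\le CQ .
\]
For the term with $G$, choose $s_1<2$ and $s_2<\infty$ with $1/p+1/s_1+1/s_2=1$. By (b) and \eqref{frozen}, $\|q\|_{L^2(B_\rho)}\le C\rho$ for large $n$. The Sobolev inequality then gives $\|q\|_{L^{s_2}(B_\rho)}\le C\rho^{2/s_2}(1+Q)$, and so
\[
\int_{B_\rho}\frac{G|q|}\ell\le\|G\|_{L^p}\|\ell^{-1}\|_{L^{s_1}(B_\rho)}\|q\|_{L^{s_2}(B_\rho)}\le C\rho^{1-2/p}(1+Q).
\]
This proves \eqref{weighted}.

\emph{Step 4. A kernel that moves with the bubble.} Fix $\varphi\in C^\infty(\Sp)$ with support in $\{|w|>1\}$ and integral one. Set
\[
m=\mathbf 1_B\,\varphi(u)J,\qquad K=\Gamma*m .
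\]
By Step 2, $m$ is smooth on $[0,t_1]\times\Cc$, it vanishes outside $\Co_0$, and $\int m=1$. Moreover $\|m\|_{L^1}\le C$ and $\partial K=m$. By \eqref{id2},
\begin{equation}\label{flux}
\partial_tm=\dv\jb,\qquad\|\jb\|_{L^1}\le C\|u_t\|_{L^2(\Co_0)}\le C(Q+\Lambda_n).
\end{equation}
We also have
\begin{equation}\label{Kb}
|K|\le C/\ell\ \text{ outside }\Co_1,\qquad\|K\|_{L^2(\Co_1)}\le C .
\end{equation}
The first bound follows from the support of $m$. For the second, define $s\in(1,2)$ by $1/s+2/p=3/2$. Young's convolution inequality and \eqref{conseq} give
\[
\|K\|_{L^2(\Co_1)}\le\|\Gamma\|_{L^s(B_{6\lambda})}\|m\|_{L^{p/2}}\le C\lambda^{2-4/p}\lambda^{4/p-2}=C .
\]

\emph{Step 5. The virial identity.} Fix a smooth $f:\Sp\to\Cc$ with $f=w$ on $\{|w|\le1\}$. Let
\[
\omega(X)=\tfrac12\big(df(X)-i\,df(iX)\big)
\]
be the complex linear part of $df$. It equals $df$ on $\{|w|\le1\}$. Put $S=\omega_u(q)$. By \eqref{id1} and complex linearity, $\partial S=\omega(\tau)+O(|\nabla u||q|)$. Hence \eqref{loc} and \eqref{shape} give, in $B$,
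\[
\partial_tf(u)=\kappa\,\partial S+\mathcal R,\qquad|\mathcal R|\le C\big(|\nabla u||q|+\mathbf 1_{\Co_0}|\tau|+|F|\big).
\]
Let $\zeta\in C_c^\infty(B_\rho)$ satisfy $0\le\zeta\le1$, $\zeta=1$ on $B_{\rho/2}$ and $|\nabla\zeta|\le C/\rho$. Define
\[
\mathcal I(t)=\int\zeta f(u)K .
\]
Then $|\mathcal I|\le C\rho$, because $\int_{B_\rho}|\Gamma(\cdot-y)|\le C\rho$ for all $y$. Integration by parts gives
\begin{equation}\label{virial}
\mathcal I'=-\kappa\int SK\,\partial\zeta-\kappa\int Sm+\int\zeta K\mathcal R-\int\nabla\big(\zeta f(u)\big)\cdot(\Gamma*\jb).
\end{equation}

The second term is bounded by $C\int_{\Co_0}|\nabla u|^2|q|\le CQ$. For the third we use \eqref{Kb}. The integral over $\Co_1$ is at most $C\|\mathcal R\|_{L^2(\Co_1)}\le C(Q+\Lambda_n)$, and the rest is at most $C(Q+\rho^{1-2/p}+\Lambda_n)$, by \eqref{weighted} and \eqref{conseq}. By \eqref{conseq} and \eqref{flux}, the fourth term is bounded by
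\[
C\|\jb\|_{L^1}\sup_y\int_{B_\rho}\frac{\rho^{-1}+|\nabla u(z)|}{|z-y|}\,dx\le C(Q+\Lambda_n).
\]

It remains to compute the first term. Near the support of $\nabla\zeta$ we have $S=\dbar w$, and $w\to\bar z$ uniformly by \eqref{unif}. There also $K\to\Gamma$ in $C^1$, because $m$ has integral one, bounded $L^1$ norm and support shrinking to the origin. Both limits are uniform in $t$. Moving $\dbar$ onto $K\partial\zeta$, passing to the limit and using $\dbar\bar z=2$, we obtain
\[
-\kappa\int SK\,\partial\zeta\longrightarrow-2\kappa\int\Gamma\,\partial\zeta=2\kappa,\qquad\text{uniformly in }t .
\]

We now integrate \eqref{virial} over $[0,t_1]$, let $n\to\infty$ and use \eqref{Qsmall}:
\[
2|\kappa|t_1\le C\Big(\rho+\rho^{1-2/p}+\big(\rho+|\log\rho|^{-1}\big)^{1/2}\Big).
\]
This is false for small $\rho$.
\end{proof}

\subsection{Robust collapse}
\begin{proof}[Proof of Theorem \ref{robust}]
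Translations and the reflection $x_2\mapsto-x_2$ preserve the class \eqref{heff}, and the reflection reverses degrees. So we may assume $x_0=0$ and $\sigma=-1$.

\emph{Step 1. The loop.} Choose $\chi_0\in C_c^\infty(B_R)$, real valued and equal to $1$ on $B_{R/2}$. For large $n$ put
\begin{equation}\label{Psi}
\Psi(\alpha,z)=\big(n^2|z|^2+\alpha,\ n\chi_0(z)z\big)\in\Cc^2,\qquad|\alpha|\le1/n,\quad z\in B_{4R}.
\end{equation}
This map vanishes only at $(0,0)$. Let $\gamma^n_\theta$ be given in $B_{4R}$ by $w=\Psi_1/\Psi_2$ with $\alpha=e^{i\theta}/n$, and by $\N$ elsewhere. Then $\gamma^n_\theta\in\Sm$, and $\gamma^n_\theta=\N$ outside $B_R$. In $B_{R/2}$ we have $\gamma^n_\theta(z)=U_\alpha(nz)$, while $\gamma^n_\theta\to\N$ in $C^1$ outside $B_{R/2}$.

On $B_{4R}$ the map $\gamma^n_0$ omits the value $w=0$. By homotopy, $\int_{B_{4R}}J=0$ for every $\gamma^n_\theta$, so that $\deg\gamma^n_\theta=\deg\N$. By \eqref{id1}, \eqref{Ualpha} and dominated convergence, uniformly in $\theta$,
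\begin{equation}\label{16pi}
\int_{B_{4R}}|\nabla\gamma^n_\theta|^2=\int_{B_{4R}}|q|^2\longrightarrow\int_{\Cc}\frac{16}{(1+|z|^2)^2}=16\pi .
\end{equation}

Choose $\eta_n>0$ with $\eta_n(1+\sup_\theta\|\nabla\gamma^n_\theta\|_{L^\infty})\le1/n$. We call $\M_0\in\Sm$ admissible if $\|\M_0-\gamma^n_\theta\|_{C^1}<\eta_n$ for some $\theta$. For the solution with an admissible datum we set
\[
u(t,y)=\M(t/n^2,y/n).
\]
It solves \eqref{loc} with $\Lambda_n=O(1/n)$, and its energy is bounded for $t\le1$, uniformly in $n$. Fix $r>0$. By \eqref{Ualpha}, for large $n$ we have $|q(u(0))|\le5$ everywhere and $|\nabla u(0)|\le3$ outside $B_r$. Since $\int_\Cc|\nabla U_0|^2=8\pi$, \eqref{16pi} and Fatou's lemma outside $B_r$ give
\[
\int_{B_r}|\nabla u(0)|^2\le8\pi+8\pi r^2+o(1).
\]
Choose $r_1\le1/20$ with $25\pi(6r_1)^2\le\eps_0/4$. By these bounds and \eqref{energy}, there is $t_1\in(0,1)$, independent of large $n$ and of the admissible datum, such that for $t\le t_1$ before the first singular time
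\begin{equation}\label{three}
\sup_y\int_{B_{3r_1}(y)}|q|^2\le\eps_0,\qquad\sup_{y\notin B_{7r_1}}\int_{B_{3r_1}(y)}|\nabla u|^2\le\frac{\eps_0}2,\qquad\int_{B_{8r_1}}|\nabla u|^2\le12\pi .
\end{equation}
We show that the theorem holds with $\gamma=\gamma^n$, $\eta=\eta_n$ and $t_*=t_1/n^2$, for all large $n$.

\emph{Step 2. Proof of (i).} Let $t^*\le t_1$ be the first singular time of $u$, and let $y_l,c_l$ be as in Theorem \ref{wp}(b). By \eqref{three} and the regularity criterion, all $y_l$ lie in $B_{7r_1}$, and $\sum_lc_l\le12\pi$. By \eqref{qp}, $q(t)$ is bounded in $L^p$. It converges almost everywhere as $t\uparrow t^*$, hence in $L^2$. Since $2J=|\nabla u|^2-|q|^2$,
\[
2J(t)\,dy\rightharpoonup2J(t^*)\,dy+\sum_lc_l\delta_{y_l}.
\]
Near the boundary of a small disk around $y_l$, $u(t)\to u(t^*)$ in $C^1$. So we can glue $u(t)$ inside the disk to $u(t^*)$ outside it, with an error $o(1)$ in the integral of $J$. The degree of the glued $H^1$ map exceeds $\deg u(t^*)$ by $c_l/8\pi+o(1)$. Hence $c_l$ is a positive multiple of $8\pi$. It follows that there is only one point and that $c_1=8\pi$. So the exchange energy drops by $4\pi$ and the degree drops by one.

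\emph{Step 3. Proof of (ii).} Suppose that (ii) fails for infinitely many $n$. For these $n$ there is a loop $\tilde\gamma^n$ as in (ii), all of whose solutions $\M^n_\theta$ are smooth on $[0,t_*]$. By Theorem \ref{wp}(c), they are jointly continuous in $(\theta,t,x)$.

We work in the original variables and let $\mathcal B=\overline{B_{2R}}$. On $B_{4R}\setminus B_R$ the data tend to $-e_3$ in $C^1$. Since $t_*\to0$, \eqref{energy} and \eqref{qp} for both $q_+$ and $q_-$ bound $\M^n_\theta(t)$ in $W^{1,p}$ near $\partial\mathcal B$. Moreover $\|\M^n_\theta(t)-\M^n_\theta(0)\|_{L^2}\le C\sqrt{t_*}$. Hence there are closed caps $\Sigma_n$ centred at $-e_3$, with radii tending to zero, such that
\[
\M^n_\theta(t)(\partial\mathcal B)\subset\Sigma_n\qquad\text{for all }\theta\text{ and all }t\le t_* .
\]

Let $\Pi:\Sp\to\Sp$ collapse $\Sigma_n$ to $-e_3$ and stretch its complement along meridians onto $\Sp\setminus\{-e_3\}$. It is homotopic to the identity relative to $-e_3$. Let $\mathcal X$ be the space of continuous maps $\mathcal B\to\Sp$ equal to $-e_3$ on $\partial\mathcal B$. Using the flow, and shortest geodesics from $\tilde\gamma^n$ to $\gamma^n$, we see that the loop $\theta\mapsto\Pi\circ\M^n_\theta(t_*)|_{\mathcal B}$ is homotopic in $\mathcal X$ to $\gamma^n|_{\mathcal B}$. By Lemmas \ref{top1} and \ref{top2}, it contains a surjective map. So for some $\theta_n$, the image of $\mathcal B$ under $\M^n_{\theta_n}(t_*)$ contains $\Sp\setminus\Sigma_n$.

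By the same homotopies, the degree of this map on $\mathcal B$ over $\Sp\setminus\Sigma_n$ is zero. Every regular value there has a preimage, and therefore at least two. The area formula gives
\[
\int_{\mathcal B}|\nabla\M^n_{\theta_n}(t_*)|^2\ge2\int_{\mathcal B}|J|\ge4\,|\Sp\setminus\Sigma_n|=16\pi-o(1).
\]
On the other hand, apply \eqref{energy} with a fixed cutoff $0\le\chi\le1$, equal to $1$ on $\mathcal B$ and supported in $B_{4R}$. By \eqref{16pi},
\[
\int_{\mathcal B}|\nabla\M^n_{\theta_n}(t_*)|^2+\mu_2\int_0^{t_*}\!\!\int_{\mathcal B}|\tau(\M^n_{\theta_n})|^2\le16\pi+o(1)+Ct_* .
\]
Thus $\int_0^{t_*}\!\int_{\mathcal B}|\tau|^2\to0$. This integral is invariant under the parabolic rescaling. So the rescaled solutions $u_n(t,y)=\M^n_{\theta_n}(t/n^2,y/n)$ satisfy (a), (b) and (c) of Proposition \ref{persist}, a contradiction.
\end{proof}

\section{Controllability of the system \eqref{sys} across degrees}\label{sec.across}
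Proposition \ref{path} produces paths of reachable states, but these need not close up when the target path is a loop. We close them inside a region where no blow-up occurs.

\begin{prop}\label{jump}
Assume {\rm(H)}. Let $\M_0\in\Sm$, $\sigma\in\{-1,1\}$, $T>0$, and let $\mathcal O\subset\Tt$ be open and nonempty. There are $T'\in(0,T)$ and $v\in C_c^\infty((0,T');\Rr^2)$ whose Struwe solution on $[0,T']$ has exactly one singular point. This point lies in $(0,T')\times\mathcal O$, the exchange energy drops there by $4\pi$, and $\M(T')\in\Sm$ has degree $\deg\M_0+\sigma$.
\end{prop}
\begin{proof}
Choose a small disk $B_{4R}(x_0)\subset\mathcal O$ and a map $\N\in\Sm$ of degree $\deg\M_0$ that equals $-e_3$ on this disk. Let $\gamma,\eta,t_*$ be given by Theorem \ref{robust} with $\delta=T/2$. We call a state in $\Sm$ \emph{safe} if its uncontrolled solution is smooth on $[0,t_*]$. We call it \emph{reachable} if it is the value at some time $s<T/2$ of a smooth solution starting from $\M_0$, with control in $C_c^\infty((0,s);\Rr^2)$.

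We claim that some reachable state at $C^1$ distance less than $\eta$ from the loop $\gamma$ is not safe. Suppose the contrary, and let $\operatorname{pr}(y)=y/|y|$. By Proposition \ref{path} with $k=3$, there is a reachable state $\Pb$ so close to $\gamma_0$ in $H^3$ that the loop
\[
\N_\theta=\operatorname{pr}(\gamma_\theta+\Pb-\gamma_0)
\]
satisfies $\|\N_\theta-\gamma_\theta\|_{C^1}<\eta/2$ for all $\theta$. Then $\Pb=\N_0=\N_{2\pi}$ is safe. By Theorem \ref{wp}(c), it has an $H^3$-open neighbourhood $\mathcal U\subset\Sm$ of safe states. Choose a continuous $b:[0,2\pi]\to[0,1]$ with $b(0)=0$ and $b(2\pi)=1$, supported so close to $2\pi$ that $\N_\theta\in\mathcal U$ on its support.

For any $\eps>0$, Proposition \ref{path} gives an $H^3$-continuous path of reachable states $\Pb_\theta$ with $\|\Pb_\theta-\N_\theta\|_{H^3}<\eps$. Put
\[
\tilde\gamma_\theta=\operatorname{pr}\big(\Pb_\theta+b(\theta)(\Pb_0-\Pb_{2\pi})\big).
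\]
This is a closed loop, and it converges to $\N_\theta$ in $H^3$, uniformly in $\theta$, as $\eps\to0$. So for small $\eps$ we have $\|\tilde\gamma_\theta-\gamma_\theta\|_{C^1}<\eta$ for all $\theta$, and $\tilde\gamma_\theta\in\mathcal U$ on the support of $b$. For the other $\theta$, the state $\tilde\gamma_\theta=\Pb_\theta$ is reachable, and hence safe by our assumption. Thus the whole loop is safe, which contradicts Theorem \ref{robust}(ii). The claim follows.

Steer $\M_0$ to the state given by the claim and switch the control off. A first singularity occurs before time $T$, and it is described by Theorem \ref{robust}(i). Take $T'$ slightly later than the singular time. Then $\M(T')$ is smooth, and by right-continuity in $H^1$ it has degree $\deg\M_0+\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{program}]
Since $\Sm$ is dense in $H^1(\Tt;\Sp)$ and the degree is locally constant, we may assume $\M_1\in\Sm$. Pick times $s_j\in I_j$. We first keep $v=0$ for a short time, less than $s_1$ (or less than $T$ if $L=0$). By Theorem \ref{wp}, the state becomes smooth, without singular points and without change of degree.

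For $j=1,\dots,L$ we proceed as follows. By Corollary \ref{wait}, we keep the solution smooth until time $s_j$. Then we apply Proposition \ref{jump} with $\sigma_j$ and $\mathcal O_j$, on a time interval that starts at $s_j$ and is contained in $I_j$. After the last step we have, at a time less than $T$, a smooth state of degree $\deg\M_0+\sum_j\sigma_j=\deg\M_1$. Corollary \ref{wait} steers it, without further singularities, to within $\eps$ of $\M_1$ in $H^k$ at time $T$. Each piece of the control has compact support in its own time interval, so the concatenation belongs to $C_c^\infty((0,T);\Rr^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Apply Theorem \ref{program} with $L=|\deg\M_1-\deg\M_0|$ and with all $\sigma_j$ equal to the sign of $\deg\M_1-\deg\M_0$.
\end{proof}

\appendix

\section{Topological preliminaries}
As above, $\mathcal B=\overline{B_{2R}}$, and $\mathcal X$ is the space of continuous maps $\mathcal B\to\Sp$ equal to $-e_3$ on $\partial\mathcal B$, with the uniform topology.

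\begin{lem}\label{top1}
A loop in $\mathcal X$ that contains no surjective map is contractible in $\mathcal X$.
\end{lem}
\begin{proof}
For $a\ne-e_3$, let $\mathcal X_a$ be the set of maps in $\mathcal X$ that omit $a$. It is open, it contains the constant map, and it is convex after stereographic projection from $a$. Each intersection $\mathcal X_a\cap\mathcal X_{a'}$ is path connected, because $\pi_2(\Sp\setminus\{a,a'\})=0$. Cut the loop into finitely many arcs, each contained in one $\mathcal X_a$. Join each cutting point to the constant map inside the intersection of the two adjacent sets. The loop is then homotopic to a product of loops, each of which lies in one contractible set $\mathcal X_a$.
\end{proof}

\begin{lem}\label{top2}
For large $n$, the loop $\theta\mapsto\gamma^n_\theta|_{\mathcal B}$ is not contractible in $\mathcal X$.
\end{lem}
\begin{proof}
Otherwise it extends to a continuous map from the four-dimensional cell $\{|\alpha|\le1/n\}\times\mathcal B$ to $\Sp$, equal to $-e_3$ for $z\in\partial\mathcal B$. The boundary of the cell is a three-sphere. On all of it the extension coincides with $\Psi_1/\Psi_2$, where $\Psi$ is given by \eqref{Psi}. This is the composition of $\Psi/|\Psi|$ with the Hopf fibration $\mathbb S^3\to\Sp$. The map $\Psi$ has a single zero in the cell, with invertible derivative $(\alpha,z)\mapsto(\alpha,nz)$. So $\Psi/|\Psi|$ has degree $\pm1$ on the boundary. The Hopf fibration would then be null-homotopic, which it is not.
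\end{proof}

\section{Some geometric identities}\label{app.id}
We verify \eqref{id1} and \eqref{id2}. The first identity in \eqref{id1} follows from $\partial_1u\cdot(u\times\partial_2u)=-J$. The second follows from $D_1\partial_2u=D_2\partial_1u$ and $\tau=D_1\partial_1u+D_2\partial_2u$. For a tangent field $X$ we have $D_kX=\partial_kX+(X\cdot\partial_ku)u$, and therefore
\[
[D_1,D_2]X=(X\cdot\partial_2u)\partial_1u-(X\cdot\partial_1u)\partial_2u=-(\partial_1u\times\partial_2u)\times X=-J\,iX .
\]
Hence $(D_1+iD_2)(D_1-iD_2)=D_1^2+D_2^2-i[D_1,D_2]=D_1^2+D_2^2-J$, which gives the third identity.

Finally, every two-form on $\Sp$ is closed, and so is its pull-back by $u$ to space-time. For $\varphi$ times the area form, this reads
\[
\partial_t\big(\varphi(u)J\big)=\partial_1\big(\varphi(u)\,u\cdot(u_t\times\partial_2u)\big)+\partial_2\big(\varphi(u)\,u\cdot(\partial_1u\times u_t)\big),
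\]
which is \eqref{id2}.

\end{document}
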